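\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title[Well-posedness of hypergraph $p$-Laplacian equations]
{Well-posedness of hypergraph $p$-Laplacian equations by labeling one more vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{35R02, 65D05}
\keywords{Hypergraph, $p$-Laplacian, comparison principle, semi-supervised learning}

\begin{abstract}
Shi and Burger proposed a simplified hypergraph $p$-Laplacian equation for data interpolation and semi-supervised learning.
Their main result is its comparison principle and unique solvability.
We prove this result, for every $p>1$ and every finite connected weighted hypergraph, by induction on the number of unlabeled vertices.
For the comparison principle, the induction step consists of adding two inequalities.
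For existence, it is the intermediate value theorem.
The proof needs neither an analysis of the set where the difference of two solutions is largest nor a fixed-point theorem.
It also closes a gap in the original proof of the comparison principle.
\end{abstract}

\maketitle

\section{Introduction}
Learning on a hypergraph means extending labels from a few vertices to all of them, so that they vary little within each hyperedge.
Let $H=(V,E,W)$ consist of a finite vertex set $V$, a finite family $E$ of nonempty subsets of $V$, and positive weights $W=\{w_e\}_{e\in E}$.
Labels $y:L\to\mathbb{R}$ are prescribed on a nonempty set $L\subset V$.
Hein et al.\ \cite{hein} measured the variation of an extension $u:V\to\mathbb{R}$ by
\begin{equation*}
  F_H(u)=\sum_{e\in E}w_e\Big(\osc_e u\Big)^p,\qquad \osc_e u=\max_e u-\min_e u.
\end{equation*}
This functional is not differentiable, and it may have many minimizers with the given labels.
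By simplifying its optimality condition, Shi and Burger \cite{shiburger} arrived at the equation
\begin{equation}\label{AE}
  \begin{cases}
    L_H^pu(x):=\sum\limits_{e\ni x}w_e\,\varphi\big(\Delta_eu(x)\big)=0,\quad & x\in V\backslash L,\\
    u(x)=y(x), & x\in L,
  \end{cases}
\end{equation}
where $p>1$, $\varphi(s)=|s|^{p-2}s$ with $\varphi(0)=0$, and
\begin{equation*}
  \Delta_eu(x)=\max_e u+\min_e u-2u(x).
\end{equation*}
Their main result is that, on a connected hypergraph, equation \eqref{AE} obeys the comparison principle and has exactly one solution, which lies between the smallest and the largest label \cite[Theorems 2.6 and 2.7]{shiburger}.
All our references to \cite{shiburger} concern the arXiv version.
The continuum limit of the case $p=2$ and of a generalization was later studied in \cite{shi}, which refers to \cite{shiburger} for the discrete theory.

The difficulty is that $\Delta_e$ sees a hyperedge only through its two extreme values.
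At a maximum point $x$ of $u-v$ one has $\Delta_eu(x)\leq\Delta_ev(x)$ for every $e\ni x$, but equality can hold even if $u-v$ is not constant on $e$.
The proof in \cite{shiburger} excludes this equality by an inequality that is false in general; see section 3.1.

For the graph $\infty$-Laplacian, the same difficulty is overcome by an argument of Le Gruyer and Archer \cite{legruyerarcher,legruyer}.
Its shortest forms known to us are those of Armstrong and Smart \cite[Lemma 4]{armstrongsmart} and of Manfredi, Oberman, and Sviridov \cite[Lemmas 2 and 3, Theorem 4]{mos}.
One takes the set where $u-v$ is largest, and then maximizes $u$ over this set.
At the resulting points there are two cases.
If $u$ increases toward some neighbor, the steepest neighbor is shown to maximize $u-v$ as well, which contradicts the second maximization.
If not, the equation is used again to show that $u$ and $v$ are locally constant, and this is propagated to the boundary.
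The argument can be adapted to \eqref{AE}, and it is the closest earlier work.
Existence is proved by a separate method, namely Brouwer's theorem in \cite{shiburger,mos} and Perron's method in \cite{calder}.
The latter is also mentioned as an option in \cite{shiburger}.

Our aim is to replace all of these steps by a single one: declare one more vertex $x$ to be labeled, and use the result for $L\cup\{x\}$.
For the comparison principle, the induction hypothesis is applied to two rescaled copies of the pair $u,v$.
The sum of the two conclusions is
\begin{equation*}
  \Delta_ev(x)-\Delta_eu(x)\geq\varepsilon\Big(\osc_e u+\osc_e v\Big),
\end{equation*}
which is the missing strict inequality.
The two maximizations, the case distinction, and the propagation all disappear.
For existence, the label at $x$ is varied until the equation holds at $x$, so only the intermediate value theorem is needed.

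Perturbing a subsolution to gain strictness is a familiar device in the theory of viscosity solutions \cite{cil}, and solving a monotone system one unknown at a time is a classical elimination argument.
We claim neither idea.
What we have not found in the literature is the inductive proof of the comparison principle through the inequality above.

Section 2 contains the complete proof and uses no result from the papers cited.
Section 3 gives two examples and discusses the scope of the argument.
Section 4 is a brief conclusion.

\section{Hypergraph $p$-Laplacian equations}
We fix $p>1$ and a connected hypergraph $H$.
Thus any two vertices are joined by a chain of hyperedges in which consecutive members intersect.
In particular, if $\emptyset\neq L\neq V$, some hyperedge meets both $L$ and $V\backslash L$, since otherwise no chain could leave $L$.

The function $\varphi$ is continuous and strictly increasing, and the definition of $L_H^p$ gives
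\begin{equation}\label{eq:inv}
  L_H^p(\lambda u+c)=\lambda^{p-1}L_H^pu,\qquad \lambda>0,\ c\in\mathbb{R}.
\end{equation}
In the inductions below, $H$ stays fixed and only the labeled set changes.

\subsection{The comparison principle}
We allow subsolutions and supersolutions.
The case of two solutions is \cite[Theorem 2.6]{shiburger}.

\begin{theorem}[Comparison principle]\label{th:comparison}
  Let $L\subset V$ be nonempty, and let $u,v:V\to\mathbb{R}$ satisfy
  \begin{equation*}
    L_H^pu\geq 0\geq L_H^pv\quad\mbox{on } V\backslash L,\qquad u\leq v\quad\mbox{on } L.
  \end{equation*}
  Then $u\leq v$ on $V$.
\end{theorem}

\begin{proof}
  We use induction on $|V\backslash L|$, the case $L=V$ being trivial.
  Choose a hyperedge $e_0$ that contains a vertex $z\in L$ and a vertex $x\notin L$.
  The theorem holds for the labeled set $L\cup\{x\}$, so it suffices to show that $u(x)\leq v(x)$.

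  Suppose that $u(x)>v(x)$, and put $\bar u=u-u(x)$ and $\bar v=v-v(x)$.
  Then $\bar u<\bar v$ on the finite set $L$, and $\bar u(x)=\bar v(x)=0$.
  Hence, for a sufficiently small $\varepsilon\in(0,1)$, the inequalities
  \begin{equation*}
    (1+\varepsilon)\bar u\leq(1-\varepsilon)\bar v
    \qquad\mbox{and}\qquad
    (1-\varepsilon)\bar u\leq(1+\varepsilon)\bar v
  \end{equation*}
  hold on $L\cup\{x\}$.
  By \eqref{eq:inv} and the induction hypothesis, they hold on $V$.
  For every hyperedge $e\ni x$ we therefore have
  \begin{equation*}
    (1+\varepsilon)\max_e\bar u\leq(1-\varepsilon)\max_e\bar v,
    \qquad
    (1-\varepsilon)\min_e\bar u\leq(1+\varepsilon)\min_e\bar v.
  \end{equation*}
  Since $\max_e\bar u+\min_e\bar u=\Delta_eu(x)$, and likewise for $v$, their sum is
  \begin{equation*}
    \Delta_eu(x)+\varepsilon\osc_e u\leq\Delta_ev(x)-\varepsilon\osc_e v.
  \end{equation*}
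  The functions $u$ and $v$ are not both constant on $e_0$, because $u(z)\leq v(z)$ and $u(x)>v(x)$.
  Thus $\Delta_eu(x)\leq\Delta_ev(x)$ for all $e\ni x$, with strict inequality for $e=e_0$.
  It follows that $L_H^pu(x)<L_H^pv(x)$, contrary to the hypothesis.
\end{proof}

\subsection{The unique solvability}
The same induction gives \cite[Theorem 2.7]{shiburger}.

\begin{theorem}\label{th:solvability}
  For every nonempty $L\subset V$ and every $y:L\to\mathbb{R}$, equation \eqref{AE} has exactly one solution $u$, and
  \begin{equation}\label{eq:bound}
    \min_L y\leq u\leq\max_L y\quad\mbox{on } V.
  \end{equation}
\end{theorem}

\begin{proof}
  Theorem \ref{th:comparison} gives uniqueness.
  It also gives \eqref{eq:bound}, since $L_H^p$ vanishes on constants.
  For existence we use induction on $|V\backslash L|$, taking $u=y$ if $L=V$.

  Fix $x\notin L$, and let $a=\min_Ly$ and $b=\max_Ly$.
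  For $t\in[a,b]$, let $u_t$ be the solution for the labeled set $L\cup\{x\}$, with labels $y$ on $L$ and $t$ at $x$.
  It remains to find a zero of
  \begin{equation*}
    h(t)=L_H^pu_t(x).
  \end{equation*}
  By \eqref{eq:inv} and Theorem \ref{th:comparison}, $u_t\leq u_s+|t-s|$ on $V$ for all $s,t\in[a,b]$, so $h$ is continuous.
  By \eqref{eq:bound}, $a\leq u_t\leq b$ on $V$.
  Hence $x$ is a minimum point of $u_a$ and a maximum point of $u_b$, so that $\Delta_eu_a(x)\geq0\geq\Delta_eu_b(x)$ for all $e\ni x$.
  Thus $h(a)\geq 0\geq h(b)$, and the intermediate value theorem provides the zero.
\end{proof}

\section{Examples and scope}
The first two subsections show that two natural strengthenings of Theorem \ref{th:comparison} are false.
In both, $p>1$ is arbitrary, $H$ has the single hyperedge $e=V$ with weight $1$, and a function is written as the vector of its values.

\subsection{Solutions may touch at an unlabeled vertex}
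Let $V=\{x_1,x_2,x_3,x_4\}$, $L=\{x_1,x_2,x_3\}$, and
\begin{equation*}
  u=(-1,1,-1,0),\qquad v=(-1,1,1,0).
\end{equation*}
The difference $u-v=(0,0,-2,0)$ attains its maximum at the unlabeled vertex $x_4$ and is not constant on $e$.
Nevertheless $\Delta_eu(x_4)=\Delta_ev(x_4)=0$, so both functions are solutions.

In this situation, the proof of \cite[Theorem 2.6]{shiburger} infers a strict inequality from
\begin{equation*}
  \min_e u-\min_e v\leq\min_e(u-v).
\end{equation*}
Here the left-hand side is $0$ and the right-hand side is $-2$; only the opposite inequality holds in general.
Adding a constant to $u$ makes the maximum of $u-v$ positive, as it is in that proof, and does not affect the example.
The statement of \cite[Theorem 2.6]{shiburger} is correct, by Theorem \ref{th:comparison}.

\subsection{The sign condition cannot be dropped}
Let $V=\{x_1,x_2,x_3\}$, $L=\{x_1\}$, and
\begin{equation*}
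  u=(0,-1,3),\qquad v=(0,-2,2).
\end{equation*}
Both $\Delta_eu$ and $\Delta_ev$ equal $4$ at $x_2$ and $-4$ at $x_3$.
Thus $L_H^pu=L_H^pv$ on $V\backslash L$ and $u=v$ on $L$, although $u>v$ on $V\backslash L$.
The hypothesis of Theorem \ref{th:comparison} therefore cannot be weakened to $L_H^pu\geq L_H^pv$.
The weaker hypothesis appears in \cite[Proposition 2]{shi}, where the hyperedges are balls in a point cloud.
The example applies there too when every ball contains all three points.

\subsection{The scope of the argument}
The proofs do not use that a hyperedge is shared by all of its vertices.
One may attach to each vertex $x$ its own finite family of positively weighted sets containing $x$, and sum over this family in \eqref{AE}.
Assume that $L$ can be reached from every vertex by steps from a vertex to a member of one of its sets.
This property persists when $L$ is enlarged, and it supplies $x$, $e_0$, and $z$ in the proof of Theorem \ref{th:comparison}.
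Both theorems then hold with the same proofs.
Attaching to each vertex of a graph its closed neighborhood gives the unweighted graph $\infty$-Laplace equation.

On the other hand, our argument relies on the finiteness of $V$ and on the homogeneity in \eqref{eq:inv}.
The argument in \cite{mos} does not require such a scaling law, and the one in \cite{armstrongsmart} works on Euclidean domains.

\section{Conclusion}
The comparison principle, the unique solvability, and the bound by the labels for the equation of Shi and Burger all follow from labeling one more vertex.
Apart from this induction, the proof uses the invariance \eqref{eq:inv}, the continuity and strict monotonicity of $\varphi$, and the intermediate value theorem.

\begin{thebibliography}{9}

\bibitem{hein}
Matthias Hein, Simon Setzer, Leonardo Jost, and Syama~Sundar Rangapuram.
\newblock The total variation on hypergraphs -- learning on hypergraphs revisited.
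\newblock {\em Advances in Neural Information Processing Systems}, 26, 2013.

\bibitem{shiburger}
Kehan Shi and Martin Burger.
\newblock Hypergraph $p$-Laplacian equations for data interpolation and semi-supervised learning.
\newblock {\em Journal of Scientific Computing}, 103(3):93, 2025. arXiv:2411.12601.

\bibitem{shi}
Kehan Shi.
\newblock Continuum limit of hypergraph $p$-Laplacian equations on point clouds.
\newblock {\em arXiv preprint arXiv:2601.16063}, 2026.

\bibitem{legruyerarcher}
E.~Le~Gruyer and J.~C. Archer.
\newblock Harmonious extensions.
\newblock {\em SIAM Journal on Mathematical Analysis}, 29(1):279--292, 1998.

\bibitem{legruyer}
E.~Le~Gruyer.
\newblock On absolutely minimizing Lipschitz extensions and PDE $\Delta_\infty(u)=0$.
\newblock {\em NoDEA Nonlinear Differential Equations and Applications}, 14(1--2):29--55, 2007.

\bibitem{armstrongsmart}
Scott~N. Armstrong and Charles~K. Smart.
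\newblock An easy proof of Jensen's theorem on the uniqueness of infinity harmonic functions.
\newblock {\em Calculus of Variations and Partial Differential Equations}, 37:381--384, 2010.
\newblock Numbering as in arXiv:0906.3325.

\bibitem{mos}
Juan~J. Manfredi, Adam~M. Oberman, and Alexander~P. Sviridov.
\newblock Nonlinear elliptic partial differential equations and $p$-harmonic functions on graphs.
\newblock {\em Differential and Integral Equations}, 28(1--2):79--102, 2015.
\newblock Numbering as in arXiv:1212.0834.

\bibitem{calder}
Jeff Calder.
\newblock The game theoretic $p$-Laplacian and semi-supervised learning with few labels.
\newblock {\em Nonlinearity}, 32(1):301--330, 2019.

\bibitem{cil}
Michael~G. Crandall, Hitoshi Ishii, and Pierre-Louis Lions.
\newblock User's guide to viscosity solutions of second order partial differential equations.
\newblock {\em Bulletin of the American Mathematical Society}, 27(1):1--67, 1992.

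\end{thebibliography}

\end{document}
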